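# THE LIMITS OF SAFE SHRINKAGE FOR NEARLY SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

We ask how much shrinkage can improve on least squares, on average over a normal prior, if its mean squared error may never exceed that of least squares by more than a given amount (possibly zero). For normal errors with known variance, we answer this up to universal constants for every full-rank design with at least two predictors and every prior whose covariance commutes with $X^TX$. For other normal priors we answer it up to logarithmic factors. For nearly singular designs, the answer depends on the dimension of the limiting null space, and it can exceed by an unbounded factor any gain that Stein's unbiased risk estimate can certify.

## 1. INTRODUCTION

Suppose that we observe

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $X$ is an $n\times p$ matrix of rank $p\ge2$ and $\sigma$ is known. The ordinary least squares (OLS) estimator $B$ is $\mathcal N(\beta,\Sigma)$ with $\Sigma=\sigma^2(X^TX)^{-1}$. Following Knight (2008), a sequence of designs is *nearly singular* if $C_n=X^TX/n$ satisfies

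$$a_n(C_n-C)\to D_0,\qquad a_n\to\infty,\tag{2}$$

with $C$ singular and $D_0$ positive definite on its null space. That paper gives limit laws, at the rate $b_n=(n/a_n)^{1/2}$, for ridge, lasso and model selection estimators. It also observes that such limits understate the practical value of shrinkage. Our aim is to measure that value over all estimators.

Define the *gain* of an estimator $\delta$ by

$$\Delta(\beta)=\operatorname{tr}\Sigma-E_\beta\|\delta-\beta\|^2 .$$

Call $\delta$ *$\eta$-safe* if $\Delta(\beta)\ge-\eta$ for all $\beta$, so that the $0$-safe estimators are the minimax ones. Let $\pi=\mathcal N(0,\Gamma)$, where $\Gamma$ may be singular, and let $G$ be the supremum of the average gain $\int\Delta\,d\pi$ over $\eta$-safe estimators. The choice $\Gamma=tI$ is the prior behind ridge regression, and $\Gamma=0$ gives the gain at a point. Without the safety constraint, the largest average gain is $T=d_1+\cdots+d_p$, where $d_1\ge\cdots\ge d_p$ are the eigenvalues of

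$$D=\Sigma(\Sigma+\Gamma)^{-1}\Sigma .$$

Finding $G$ is the restricted Bayes problem of Hodges and Lehmann (1952). One-dimensional versions are studied by Efron and Morris (1971), Bickel (1983), and Armstrong, Kline, and Sun (2025). Berger (1982b) treats spherical $\Sigma$ and $\Gamma$. For collinear designs, the conflict between minimaxity and ridge-type shrinkage is well known; see Casella (1980), Maruyama and Strawderman (2005), and Maruyama, Brown, and George (2022).

The best general guarantees that we know are those of Berger (1982a) and Tan (2015), whose minimax estimators are shown to gain an amount of order $d_3+\cdots+d_p$. This settles the order of $G$ unless one or two eigenvalues dominate, which is what happens when there are one or two near dependencies among the predictors. For that case we know of no matching bounds.

To state the results, put

$$\tau=\eta+\sum_{j\ge3}d_j,\qquad \bar d_j=\max(d_j,\tau),\qquad \ell=1+\ln\frac{\bar d_2}{\tau},$$

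$$H=\frac{(\bar d_1\bar d_2)^{1/2}}{\ell},\qquad \Omega_j^2=1+\ln\frac{\ell\,\bar d_j}{\bar d_2}\quad(j=1,2).\tag{3}$$

We assume throughout that $0\le\eta\le T$ and $\tau>0$. Nothing is lost: for $\eta\ge T$ our bounds show that $G$ has order $T$, and $\tau=0$ means $p=2$ and $\eta=0$, where OLS is admissible.

Theorem 1 shows that $H$ is the order of the best gain among estimators whose safety follows from Stein's unbiased risk estimate. Theorem 2 finds the order of $G$ itself when $\Gamma$ commutes with $\Sigma$; it lies between $H$ and $\Omega_1\Omega_2H$. Theorem 3 gives, for $p\ge3$, one minimax estimator that attains the order $H$ for all ridge priors at once. Section 3 gives exact constants when two comparable eigenvalues dominate, and a comparison with convex penalties.

## 2. SHRINKAGE WITH BOUNDED EXCESS RISK

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which do not depend on $n,p,\Sigma,\Gamma$ or $\eta$. We write $\phi_a$ for the $\mathcal N(0,a)$ density and $\phi$ for the standard normal density in any dimension.

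By sufficiency we need only consider $\delta=B+v(x)$, where $x=\Sigma^{-1}B$. Rotate coordinates so that $D$ is diagonal, and put

$$y_j=d_j^{1/2}x_j,\qquad \theta=E_\beta y,\qquad x_\perp=(x_3,\dots,x_p).$$

When $\beta\sim\pi$, the $y_j$ are independent standard normals. If $\Gamma$ commutes with $\Sigma$, we take both to be diagonal. The $\theta_j$ are then independent $\mathcal N(0,\omega_j)$ under $\pi$, and given $\beta$ the $y_j$ are independent $\mathcal N(\theta_j,1-\omega_j)$, where

$$\omega_j=\Gamma_{jj}/(\Sigma_{jj}+\Gamma_{jj}).$$

We use two classical tools. The first is the formula of Stein (1981):

$$\Delta(\beta)=E_\beta V_v(x),\qquad V_v=-2\operatorname{div}v-\|v\|^2.\tag{4}$$

It holds when $v$ and its weak divergence are bounded, as they will be in all our constructions. Call $\delta$ *$\eta$-certified* if $v$ has a locally integrable weak divergence, (4) holds, and $V_v\ge-\eta$ almost everywhere. This is the standard way of proving safety. Let $G^u\le G$ be the supremum of the average gain over $\eta$-certified estimators. Convexity of the squared norm gives

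$$V_{av+bw}\ge aV_v+bV_w\qquad(a,b\ge0,\ a+b\le1).\tag{5}$$

Likewise $V_{\chi w}\ge\chi V_w$ if $\chi=\chi(x_\perp)\in[0,1]$ and only the first two components of $w$ are nonzero.

The second tool is the Fisher information identity of Brown (1971). Let $\nu\ge\pi$ be a finite measure, and let $m$ be the density of $y$ that it induces. Then every $\eta$-safe estimator satisfies

$$\int\Delta\,d\pi\le\mathcal I(m)+\eta\int m,\qquad \mathcal I(m)=\sum_jd_j\int\frac{(\partial_jm)^2}{m}\,dy.\tag{6}$$

Indeed, $E(B-\beta\mid x)=-\nabla_x\ln m$ under $\nu$. Completing the square in $v$ gives $\int\Delta\,d\nu\le\mathcal I(m)$, while $\int\Delta\,d(\nu-\pi)\ge-\eta\int m$.

The construction has two stages. We first obtain a small gain over a very large region, and then spend it to buy a large gain near the origin. The first stage is a version of the nested James–Stein estimators of Bhattacharya (1966) and Berger (1982a).

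**LEMMA 1.** *Let $p\ge3$ and $q_1\ge\cdots\ge q_p>q_{p+1}=0$. Define*

$$\rho_k=1+\sum_{j=3}^kq_jx_j^2,\qquad \hat\tau=\sum_{k=3}^p\frac{(q_k-q_{k+1})(k-2)^2}{\rho_k}.$$

*There is a field $v^0$ with*

$$V_{v^0}\ge\frac{\hat\tau}{1+(q_3/\rho_3)(x_1^2+x_2^2)}.$$

*If $x_j\sim\mathcal N(0,(q_j+t)/q_j^2)$ for some $t\ge0$, then for $0<\alpha<1$,*

$$P\Big(\hat\tau\ge\frac\alpha4\sum_{j\ge3}\frac{q_j^2}{q_j+t}\Big)\ge1-\alpha .$$

**Proof.** Put $z_k=\rho_k+q_3(x_1^2+x_2^2)$ and

$$v^0_j=-x_j\sum_{k\ge\max(j,3)}(q_k-q_{k+1})(k-2)/z_k,\qquad S=\sum_{k\ge3}(q_k-q_{k+1})(k-2)^2/z_k.$$

Since $\sum_{j\le k}x_j\partial_jz_k\le2z_k$, we have $-2\operatorname{div}v^0\ge2S$. By Cauchy–Schwarz,

$$(v_j^0)^2\le q_{\max(j,3)}\,x_j^2\sum_{k\ge\max(j,3)}(q_k-q_{k+1})(k-2)^2/z_k^2,$$

so $\|v^0\|^2\le S$. Thus $V_{v^0}\ge S$, and $\rho_k\ge\rho_3$ gives the first claim.

Next let $f(q)=q^2/(q+t)$, with $f(0)=0$, and let $c_k=(q_k-q_{k+1})(k-2)^2/E\rho_k$. We have $E\rho_k\le2(k-2)(q_k+t)/q_k$ and $f'(q)\le2q/(q+t)$. Hence

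$$\sum_kc_k\ge\tfrac14\sum_k(k-2)\{f(q_k)-f(q_{k+1})\}=\tfrac14\sum_{j\ge3}f(q_j).$$

By Jensen's inequality, $\hat\tau\ge\sum_kc_k/\zeta$, where $\zeta$ is the $c_k$-weighted mean of the ratios $\rho_k/E\rho_k$. Since $E\zeta=1$, Markov's inequality finishes the proof. ■

For the second stage, put

$$s=\frac{y_1^2}{\bar d_1}+\frac{y_2^2}{\bar d_2},\qquad U=\frac{\tau}{1+\tau s},\qquad R=\Big(\frac{\bar d_1}{\bar d_2}\Big)^{1/2}.$$

Apply Lemma 1 with $q_j=d_j$ and $t=0$, and let $\chi=\min\{1,(\hat\tau+\eta)/\tau\}$. Since $d_3\le\min(\tau,d_j)=\tau d_j/\bar d_j$ for $j=1,2$, we get

$$V_{v^0}+\eta\ge\chi U,\qquad P(\chi\ge\alpha/4)\ge1-\alpha\tag{7}$$

when $\beta\sim\pi$. For $p=2$, (7) holds with $v^0=0$ and $\chi=1$.

**LEMMA 2.** *Let $d_1\ge d_2>0$ and $\tau>0$ be arbitrary, with the other quantities defined from them as above. Let $k_1,k_2$ be continuous, possibly signed, functions such that*

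$$\int k_j=1,\qquad |k_j|\le Ae^{\Omega_j^2/4}\phi_2,\qquad k_j=\phi_2\ \text{ if }d_j\le\tau .$$

*Then there is a field $w$ on the $(x_1,x_2)$ plane with*

$$U+V_w\ge cH\,k_1(y_1)k_2(y_2),$$

*where $c>0$ depends only on $A$.*

**Proof.** In this proof, constants may depend on $A$. Call $f$ *affordable* if $U+V_w\ge cf$ for some field $w$ and some constant $c>0$. Both $U$ and every $V_w$ are affordable. By (5), so is any function lying below a sum of constant positive multiples of affordable functions. Write $\Psi_a=\exp\{-y_1^2/(4a^2)-y_2^2/4\}$, so that $\Psi_R=e^{-\bar d_2s/4}$. Note that $H/R=\bar d_2/\ell$.

*Step 1: $(H/R)\Psi_R$ is affordable.* If $d_2\le\tau$, then $H/R=\tau$ and $U\gtrsim\tau\Psi_R$. Otherwise $s=x_1^2+x_2^2$. Put $s_0=1/d_2$ and $s_1=1/\tau$, and for $N\ge1$ define

$$L(s)=N+\ln\frac{s+s_1}{s+s_0},\qquad w=-\frac{4\,(x_1,x_2)}{(s+s_0)L(s)}.$$

In the plane, the field $-(x_1,x_2)h(s)/s$ has $V=4h'-h^2/s$. Since $N\le L\le N+\ell-1$, this gives

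$$V_w=\frac{16s_0}{(s+s_0)^2L}-\frac{16s}{(s+s_0)(s+s_1)L^2}\ \ge\ \frac{16d_2}{(1+d_2s)^2(N+\ell-1)}-\frac{16U}{N^2}.\tag{8}$$

Taking $N=1$ proves the claim. If $d_1\le\tau$, then $R=1$ and the lemma follows. So assume that $d_1>\tau$.

*Step 2: moving the gain.* Let

$$F_j(y)=\int_{-\infty}^y(k_j-\phi_2)\quad(j=1,2),\qquad F_0(y)=\int_{-\infty}^y(\phi_2-\phi_{2R^2}).$$

The integrands have total integral zero. Hence $|F_j(y)|\lesssim e^{\Omega_j^2/4}e^{-y^2/4}$ and $|F_0(y)|\le e^{-y^2/(4R^2)}$. Define

$$w_1=-\frac{H}{2d_1^{1/2}}(F_0+F_1)(y_1)\,k_2(y_2),\qquad w_2=-\frac{H}{2d_2^{1/2}}\phi_{2R^2}(y_1)F_2(y_2).$$

Then

$$-2\operatorname{div}w=Hk_1k_2-\frac{H}{4\pi R}\Psi_R .$$

If $d_2\le\tau$ then $w_2=0$, and otherwise $R^2d_2=d_1$. In both cases,

$$\|w\|^2\lesssim\frac{H^2}{d_1}e^{\Omega_2^2/2}\big(\Psi_R+e^{\Omega_1^2/2}\Psi_1\big)\lesssim\frac HR\Psi_R+H\Psi_1,$$

because $H^2/d_1=\bar d_2/\ell^2$, $e^{\Omega_2^2}=e\ell$ and $e^{\Omega_1^2}=e\ell R^2$. Therefore $Hk_1k_2$ is at most $V_w$ plus a constant times $(H/R)\Psi_R+H\Psi_1$.

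When $k_1=k_2=\phi_2$, we have $F_1=0$ and the term $H\Psi_1$ is absent. This case, with Step 1, shows that $H\Psi_1$ is affordable. The general case follows. ■

Combining (5), (7) and Lemma 2, the field $v=(v^0+\chi w)/2$ satisfies

$$V_v+\eta/2\ge(c/2)\,H\,\chi(x_\perp)\,k_1(y_1)k_2(y_2).\tag{9}$$

**THEOREM 1.** *Assume the model (1), with $0\le\eta\le T$ and $\tau>0$. For every $\Gamma$, we have $G^u\asymp H$.*

**Proof.** Taking $k_1=k_2=\phi_2$ in (9) gives a certified estimator. Since $E\chi\gtrsim1$ by (7), we get $G^u+\eta\gtrsim H$.

To remove $\eta$, put $S=\|Dx\|^2$, $a=\eta/(2T)$ and $v=-aDx/(1+S/T)$. Differentiation gives $V_v\ge-ad_1-a^2T/4\ge-\eta$. Integration by parts against the $\mathcal N(0,D^{-1})$ law of $x$, followed by Cauchy–Schwarz, gives

$$EV_v\ge(2a-a^2)\,E\frac{S}{1+S/T}\ge\frac{aT}4,$$

since $ES=T$ and $ES^2\le3T^2$. Thus $G^u\ge\eta/8$, and so $G^u\gtrsim H$.

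For the upper bound we use a logarithmic test function, as in proofs of planar recurrence. Let $s_2=4/\bar d_2$ and $s_3=e^\ell s_2=4e/\tau$, and put

$$u(s)=\frac1\ell\ln\frac{s+s_3}{s+s_2},\qquad P(y_1,y_2)=u(s)^2 .$$

The number $u(s)$ is an average of $a/(s+a)$ over $a\in[s_2,s_3]$, so $u(s)\ge e^{-s/s_2}$. With $g(a)=e^{-a^2/2}$ and $g_R(a)=g(a/R)$, this reads

$$P\ge g_R(y_1)g(y_2).\tag{10}$$

Let $\bar{\mathcal I}$ be the planar version of $\mathcal I$, with weights $\bar d_1,\bar d_2$. We have $s|u'|\le1/\ell$, $\int|u'|=1$ and $u\le\ell^{-1}\ln(1+s_3/s)$. Hence

$$\bar{\mathcal I}(P)=16\pi(\bar d_1\bar d_2)^{1/2}\int_0^\infty su'(s)^2\,ds\le16\pi H,\qquad \tau\int P\lesssim H/\ell .\tag{11}$$

If $m(y)=m_0(y_1,y_2)\phi(y_3,\dots,y_p)$, then

$$\mathcal I(m)+\eta\int m\le\bar{\mathcal I}(m_0)+\tau\int m_0 .\tag{12}$$

Now let $v$ be certified. For smooth compactly supported $f$, integration by parts gives $\int V_vf^2\le4\int\|\nabla_xf\|^2$. Take $m_0=P/(2\pi)$, so that $m\ge\phi$ by (10), and approximate $m^{1/2}$ by cutoffs. Since $V_v+\eta\ge0$, Fatou's lemma yields

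$$EV_v\le\int(V_v+\eta)m\le\mathcal I(m)+\eta\int m\le8H+O(H/\ell).\quad■\tag{13}$$

Safety only requires that $V_v+\eta$ be nonnegative *after* averaging over the noise. Moore and Brook (1978) showed that comparing unbiased risk estimates can miss improvements. The next result says how much is missed here.

**THEOREM 2.** *Assume the model (1), with $0\le\eta\le T$ and $\tau>0$. If $\Gamma$ commutes with $\Sigma$, then*

$$G\asymp\Lambda_1\Lambda_2H,\qquad \Lambda_j=\min(\Omega_j,\omega_j^{-1/2}).$$

*For every $\Gamma$ we have $H\lesssim G\lesssim\Omega_1\Omega_2H$, and $G\asymp H$ if $\Gamma-\Sigma$ is nonnegative definite.*

**Proof.** *Lower bound.* Theorem 1 gives $G\gtrsim H$. Suppose that $\Gamma$ commutes with $\Sigma$. We choose $k_j$ so that its noise average is a narrow Fejér kernel. For $\Omega\ge1$, write

$$J(a)=\Big(\frac{\sin(\Omega a/8)}{\Omega a/8}\Big)^2=\int e^{i\xi a}\,d\varrho(\xi),$$

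where $\varrho$ is a symmetric probability measure on $[-\Omega/4,\Omega/4]$. Let $Z=\int J\phi_2\asymp1/\Omega$, and define

$$K=J\phi_2/Z,\qquad k(y)=Z^{-1}\int e^{-\xi^2}\phi_{1+\omega}(y-2i\xi)\,d\varrho(\xi).\tag{14}$$

The function $k$ is real. Since $e^{i\xi a}\phi_2(a)=e^{-\xi^2}\phi_2(a-2i\xi)$, we have $k*\phi_{1-\omega}=K\ge0$, and so $\int k=1$. Moreover,

$$|k|\lesssim\Omega e^{\Omega^2/16}\phi_2\lesssim e^{\Omega^2/4}\phi_2 .$$

Finally, $K\gtrsim\Omega$ on $[-1/\Omega,1/\Omega]$. Hence the mean of $K$ under $\mathcal N(0,\omega)$ is $\gtrsim\min(\Omega,\omega^{-1/2})$.

If $d_j>\tau$, let $k_j$ be given by (14) with $(\Omega,\omega)=(\Omega_j,\omega_j)$. Otherwise $\Lambda_j=1$, and we let $k_j=\phi_2$. Put $K_j=k_j*\phi_{1-\omega_j}\ge0$. Taking expectations in (9),

$$\Delta(\beta)+\eta/2\ge(c/2)\,H\,K_1(\theta_1)K_2(\theta_2)\,E_\beta\chi\ge0 .$$

So the estimator is safe, and averaging over $\pi$ gives $G+\eta\gtrsim\Lambda_1\Lambda_2H$. Since $G\ge\eta/8$, the lower bound follows.

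*Upper bound.* Let $\omega_1,\omega_2\in[0,1]$ be any numbers for which

$$\operatorname{Cov}_\pi(\theta)-\operatorname{diag}(\omega_1,\omega_2,0,\dots,0)$$

is nonnegative definite. We show that $G\lesssim\Lambda_1\Lambda_2H$. This covers all three cases, because $\omega_j=0$ is always allowed and $\omega_j=1/2$ is allowed when $\Gamma-\Sigma$ is nonnegative definite.

We hide $\pi$ inside a lattice, an idea that goes back to Mallows (1978) and Bickel (1983). Let $\lambda$ be Lebesgue measure on the line, and let $\mu_j$ put mass $1/\Omega_j$ at each multiple of $1/\Omega_j$. Define

$$\kappa=2P\,(\lambda\otimes\lambda)+g_R\lambda\otimes g(\mu_2-\lambda)+g(\mu_1-\lambda)\otimes g\mu_2 .$$

By (10) and $g\le g_R$,

$$\kappa\ge P\,(\lambda\otimes\lambda)+g\mu_1\otimes g\mu_2,\tag{15}$$

and the total mass of $\kappa$ is $\lesssim\int P$.

The average of the translates of $\mathcal N(0,\omega)$ by $\pm a$ is at least $e^{-a^2/(2\omega)}\mathcal N(0,\omega)$. The atoms of $\mu_j$ with $|a|\le\omega_j^{1/2}$ have total mass at least $1/\Lambda_j$. Hence

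$$(g\mu_j)*\mathcal N(0,\omega_j)\ge(e\Lambda_j)^{-1}\mathcal N(0,\omega_j),$$

also when $\omega_j=0$. It follows that $\nu=e^2\Lambda_1\Lambda_2\,\kappa*\pi$ dominates $\pi$, where the convolution acts on $(\theta_1,\theta_2)$. By (6), (11) and (12), it remains to prove that $\bar{\mathcal I}(\kappa*\phi)\lesssim H$.

Put $M=g*\phi$ and $M_R=g_R*\phi$. Poisson summation gives $(g\mu_j)*\phi=M(1+\epsilon_j)$, where

$$\epsilon_j(y)=\sum_{l\ne0}\exp(-\pi^2\Omega_j^2l^2+i\pi\Omega_jly),\qquad |\epsilon_j|+|\epsilon_j'|\lesssim e^{-\Omega_j^2}.$$

Thus $\kappa*\phi=2P*\phi+f_1+f_2$, with

$$f_1=M_R\otimes M\epsilon_2,\qquad f_2=M\epsilon_1\otimes M(1+\epsilon_2).$$

By (15) and (10), $\kappa*\phi\ge P*\phi\ge M_R\otimes M\ge M\otimes M$. Use these three lower bounds as denominators for the three terms. We have $\int M_R\lesssim R$ and $\int(M_R')^2/M_R\lesssim1/R$, and convolution does not increase Fisher information. Therefore

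$$\bar{\mathcal I}(\kappa*\phi)\lesssim\bar{\mathcal I}(P)+e^{-2\Omega_2^2}\Big(\frac{\bar d_1}R+\bar d_2R\Big)+e^{-2\Omega_1^2}\bar d_1 .$$

Each term is $\lesssim H$ by (3) and (11). ■

These estimators use $\Gamma$. For ridge priors, the order $H$ can be reached without knowing the prior variance.

**THEOREM 3.** *Assume the model (1) with $p\ge3$, and let $\eta=0$. There is a single certified minimax estimator, depending only on $\Sigma$, whose average gain under $\Gamma=tI$ is $\gtrsim H$ for every $t\ge0$. It is therefore within a universal factor of $G^u$ for every $t$, and of $G$ whenever $t$ is at least the largest eigenvalue of $\Sigma$.*

**Proof.** Let $q_1\ge\cdots\ge q_p$ be the eigenvalues of $\Sigma$, so that $d_j=q_j^2/(q_j+t)$. Take $v^0$ and $\hat\tau$ from Lemma 1, and set

$$\hat t=q_3^2x_3^2,\qquad \hat d_j=\frac{q_j^2}{q_j+\hat t},\qquad \tilde\tau=\hat\tau+\hat d_3,\qquad \chi=\frac{\hat\tau}{\tilde\tau}.$$

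For each $x_\perp$, let $w$, $\hat U$ and $\hat H$ come from Lemma 2 with parameters $(\hat d_1,\hat d_2,\tilde\tau)$ and $k_j=\phi_2$. These parameters are bounded, and hence so are $w$ and its divergence. No derivative in $x_\perp$ enters that divergence.

Since $q_3/\rho_3=\hat d_3\le\min(\hat d_2,\tilde\tau)$, Lemma 1 gives $V_{v^0}\ge\chi\hat U$. Thus $v=(v^0+\chi w)/2$ satisfies

$$V_v\gtrsim\chi\hat H\,\phi_2(\hat d_1^{1/2}x_1)\,\phi_2(\hat d_2^{1/2}x_2)\ge0 .$$

Now fix $t$. The event $1/4\le d_3x_3^2\le4$ has probability greater than $1/2$, and on it $d_j/5\le\hat d_j\le4d_j$ for $j\le3$. By Lemma 1, $\hat\tau\ge\tau/16$ with probability at least $3/4$. When both events occur, $\chi\gtrsim1$ and, by (3), $\hat H\gtrsim H$. The conditional mean of the two Gaussian factors given $x_\perp$ is then also $\gtrsim1$. So $EV_v\gtrsim H$. The last sentence of the theorem follows from Theorems 1 and 2. ■

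### Example 1

Fix $p\ge3$ and assume (2), with a null space of dimension $r$. Then $r$ eigenvalues of $\Sigma$ have order $b_n^{-2}$, and the others have order $b_n^{-2}/a_n$. We take $\eta=0$ and consider two priors: $\Gamma=0$, and the ridge prior $\Gamma=b_n^{-2}I$ on the scale of Knight's limit theory. For $j>r$, the ratio $d_j/d_1$ has order $a_n^{-1}$ under the first prior and $a_n^{-2}$ under the second. Theorems 1 and 2 give Table 1.

**Table 1.** Order of the best minimax gain as a fraction of the OLS risk. Constants depend on $p$, $\sigma$, $C$ and $D_0$.

| Prior | Quantity | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|---|
| $\Gamma=0$ | $G$ | $(\ln a_n/a_n)^{1/2}$ | $\ln\ln a_n/\ln a_n$ | $1$ |
| | $G^u$ | $a_n^{-1/2}$ | $1/\ln a_n$ | $1$ |
| | earlier guarantee | $a_n^{-1}$ | $a_n^{-1}$ | $1$ |
| $\Gamma=b_n^{-2}I$ | $G$ and $G^u$ | $a_n^{-1}$ | $1/\ln a_n$ | $1$ |
| | earlier guarantee | $a_n^{-2}$ | $a_n^{-2}$ | $1$ |

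With two near dependencies, the attainable gain decays only logarithmically, whereas the earlier guarantees decay like a power of $a_n$. The first two rows show that $G/G^u$ is unbounded. The equicorrelated design in Example 1 of Knight (2008) has $r=p-1$. His higher order near singularity is also covered by Theorems 1 and 2, which are not asymptotic.

## 3. FURTHER POINTS OF INTEREST

### 3.1. Exact Constants

When two comparable eigenvalues dominate, the constants can be identified.

**THEOREM 4.** *Consider a sequence of problems as in Theorem 2, with $\Gamma$ commuting with $\Sigma$. Suppose that $\ell\to\infty$, that $d_1/d_2$ is bounded, and that $\omega_1,\omega_2$ are bounded away from $0$. Then*

$$G^u\sim8H,\qquad G\sim8H(\omega_1\omega_2)^{-1/2}.$$

**Proof.** Rescale so that $d_2=1$. The upper bound for $G^u$ is (13). For $G$, replace the prior density of $(\theta_1,\theta_2)$ by $P/\{2\pi(\omega_1\omega_2)^{1/2}\}$, which is larger by (10). Then apply (6), (11) and (12).

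For the lower bounds, fix $\alpha\in(0,1)$ and functions $k_1,k_2$ of integral $1$ that are bounded in absolute value by a fixed multiple of $\phi_2$. Put

$$k=(d_1d_2)^{1/2}k_1(y_1)k_2(y_2),\qquad \psi=\pi^{-1}(1+s)^{-2}.$$

Both have integral $1$ in $(x_1,x_2)$. There is a planar field $w'$ with $-2\operatorname{div}w'=k-\psi$ and $\|w'\|\le A(1+s)^{-3/2}$, where $A$ does not depend on $\ell$. To obtain it, move $\psi$ radially to the standard normal density, and then move one coordinate at a time as in Step 2 of Lemma 2.

Let $w$ be the field in (8), and let $a=16\pi/(N+\ell-1)$. Then

$$V_w\ge a\psi-16U/N^2,\qquad \|w\|\le4N^{-1}(1+s)^{-1/2}.$$

Choose $N$ large, independently of $\ell$, so that

$$2a\|w\|\|w'\|+a^2\|w'\|^2\le\alpha a\psi,\qquad 16/N^2\le\alpha^2/4 .$$

The field $w''=w+(1-\alpha)aw'$ then has $V_{w''}\ge(1-\alpha)ak-\alpha^2U/4$. By (5) and (7), the field $v=\alpha v^0+(1-\alpha)I(\chi\ge\alpha/4)\,w''$ satisfies

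$$V_v+\alpha\eta\ge(1-\alpha)^2a\,k\,I(\chi\ge\alpha/4).$$

If $k_j\ge0$ the estimator is certified, and if $k_j$ is given by (14) it is safe. In either case its average gain is at least

$$(1-\alpha)^3a\,(d_1d_2)^{1/2}\,Ek_1(y_1)\,Ek_2(y_2)-\eta .$$

Here $a\sim16\pi/\ell$ and $\eta\le\tau=o(1/\ell)$. Narrow normal densities make $Ek_j(y_j)$ approach $(2\pi)^{-1/2}$. Letting $\Omega\to\infty$ in (14) makes it approach $(2\pi\omega_j)^{-1/2}$, uniformly over the allowed $\omega_j$. Finally let $\alpha\to0$. ■

In Example 1, with $r=2$ and the ridge prior, this gives $G\sim4q_1q_2b_n^2/\ln a_n$, where $q_1,q_2$ are the two largest eigenvalues of $\Sigma$.

### 3.2. Convex Penalties

Ridge regression, the lasso and Bridge estimators with $\gamma\ge1$ cannot reproduce these gains when the tuning parameter is fixed.

**PROPOSITION 1.** *Under (1), let $\delta$ minimize the residual sum of squares plus a nonrandom closed proper convex penalty. If $\delta$ is $\eta$-safe, then $\|\delta-B\|^2\le\eta$ everywhere, and its average gain is at most $2(\eta T)^{1/2}$.*

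**Proof.** The optimality condition gives $\delta=B-\Sigma h(B)$, where $h$ is Lipschitz and monotone. Under a normal prior with any mean and with covariance $\Gamma$, Cauchy–Schwarz bounds the average gain by $2T^{1/2}S-S^2$, where $S^2=E\|\Sigma h(B)\|^2$. Safety therefore forces $S\le T^{1/2}+(T+\eta)^{1/2}$.

Fix $b$, put $u=\Sigma^2h(b)$, and use the prior $\mathcal N(Nu,tI)$. Monotonicity gives $\{h(B)-h(b)\}^T(B-b)\ge0$. Dividing by $N$ and taking expectations,

$$S\,\|\Sigma h(b)\|\ge E\,u^Th(B)\ge\|\Sigma h(b)\|^2-O(1/N).$$

Let $N\to\infty$ and then $t\to\infty$, so that $T\to0$ for this prior. We obtain $\|\Sigma h(b)\|^2\le\eta$. Returning to $\pi$ gives the bound on the gain. ■

For example, take the ridge prior in Example 1 with $\eta=\alpha\operatorname{tr}\Sigma$, where $\alpha$ is small and $n\to\infty$. The best relative gain has order $\alpha^{1/2}$, $1/\ln(1/\alpha)$ or $1$, according as $r=1$, $r=2$ or $r\ge3$. A fixed convex penalty gains at most $2\alpha^{1/2}$ in all three cases.

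### 3.3. Scope

Any positive definite quadratic loss reduces to ours by a linear change of parameter. We have not treated unknown $\sigma$ or nonnormal errors, and the estimators are built to attain rates, not to be admissible. When $\Gamma$ does not commute with $\Sigma$ and $\Gamma-\Sigma$ is not nonnegative definite, our bounds on $G$ differ by the factor $\Omega_1\Omega_2$.
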